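# On the solution sets of variational inequalities for accretive operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we describe the solution sets of the variational inequality $\langle Ax^*,J(x-x^*)\rangle\ge 0$ on a closed convex set which is not assumed to be a sunny nonexpansive retract. In every smooth non-Hilbert Banach space of dimension at least three, some problem with a constant operator has exactly two solutions, both of minimum norm. In a separable smooth space, every nonempty solution set for an inverse strongly accretive operator is the set of *maximum* points of a Lipschitz convex function on a closed convex set. Conversely, every such set is a solution set after two dimensions are added to the space. For Lipschitz accretive operators, every nonempty closed set occurs in the same way. As applications, we show that the minimum norm solutions can form any nonempty Polish space in $L_p[0,1]$, $1<p<\infty$, $p\ne2$, and any nonempty compact metric space in $\ell_p$, $2<p<\infty$.

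**AMS subject classifications:** 47H06, 47J20, 46C15

**Key words:** accretive mapping, variational inequality, solution set, minimum norm solution, characterization of Hilbert space

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a closed convex set and $A:C\to H$ a continuous monotone operator. By the argument of Minty [10], the points $x^*\in C$ satisfying
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{1}$$
form a closed convex set. Hence a solvable problem (1) has exactly one solution of minimum norm.

In a smooth Banach space $E$ with duality mapping $J$, Aoyama, Iiduka and Takahashi [1] studied the corresponding problem for an accretive operator $A:C\to E$: find $x^*\in C$ with
$$\langle Ax^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C.\tag{2}$$
We write $S(C,A)$ for its solution set. Suppose that $E$ is uniformly convex and 2-uniformly smooth, that $A$ is inverse strongly accretive, and that there is a sunny nonexpansive retraction $Q$ of $E$ onto $C$. It is shown in [1] that $S(C,A)$ is then the fixed point set of $Q(I-\lambda A)$, which is nonexpansive for small $\lambda>0$. In particular, $S(C,A)$ is convex. Strongly convergent methods in this setting were given in [2] and by Yao, Noor, Noor and Liou [13]. The latter authors also assume a weakly sequentially continuous duality mapping, and they aim at the minimum norm element of $S(C,A)$.

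On the other hand, neither (2) nor the minimum norm problem involves $Q$, and the existence of $Q$ is a severe restriction. By a theorem of Bruck [3], it fails even for the unit ball of a smooth non-Hilbert space of dimension at least three. This leads to the following question, which we have not found in the literature.

*Which sets occur as $S(C,A)$ when $C$ is only closed and convex? In particular, is the minimum norm solution well defined?*

It follows from the work of James [7] that the cones $\{z:\langle a,Jz\rangle\ge0\}$ need not be convex; see also Németh [11] on polars of cones. This does not decide the question, since a solution has to satisfy one such condition for every point of $C$.

We answer the question as follows. Theorem 1 determines the smooth spaces in which $S(C,A)$ is convex for all continuous accretive $A$. Theorems 2 and 3 characterize the solution sets in separable smooth spaces, up to an enlargement of the space, both for inverse strongly accretive and for continuous accretive operators. In Section 4 we determine the topological types of the set of minimum norm solutions in $L_p[0,1]$, $p\neq 2$, and in the class of spaces used in [13].

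For a constant operator, the solutions of (2) are nondominated points in the sense of Yu [14], with a domination cone that may be nonconvex. In that field it is a familiar idea to write an efficient set as the zero set of a concave function (see [12]), and Theorem 2 is a result of this kind.

## 2. Preliminaries

All spaces are real. Let $E$ be a smooth Banach space. Its normalized duality mapping $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ and is norm-to-weak\* continuous. For $q>1$ we put $J_qx=\|x\|^{q-2}Jx$, with $J_q0=0$. For $a\in E$ we put
$$\varphi_a(z)=\langle a,Jz\rangle .$$
This function is continuous, and $\varphi_a(tz)=t\varphi_a(z)$ for all real $t$. We write $S(C,a)$ for the solution set of (2) when $A$ is constant with value $a$.

An operator $A:C\to E$ is accretive if $\langle Ax-Ay,J(x-y)\rangle\ge0$ for all $x,y\in C$. It is inverse strongly accretive if, for some $\alpha>0$,
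$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Such an operator is Lipschitz continuous. Every constant operator is inverse strongly accretive.

We call a nonempty subset $S$ of a Banach space $X$ a *maximum set* if there are a closed convex set $K\subset X$ and a Lipschitz convex function $f:X\to\mathbb R$ such that $S$ is the set of points at which $f|_K$ attains its maximum. We may always arrange that $f$ is 1-Lipschitz and that the maximum is $0$.

Nonempty closed convex sets are maximum sets. So is every nonempty closed subset $S$ of the unit sphere of a Hilbert space: take the unit ball for $K$ and $f(y)=\sup_{x\in S}\langle y,x\rangle-1$. A set of three collinear points is not a maximum set.

We need two known results and the usual Minty argument.

**Lemma 1** (see [8]). *If every two-dimensional subspace of a three-dimensional normed space is the range of a linear projection of norm one, then the space is Euclidean.*

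**Lemma 2** (see [5, 6]). *Let $2\le q<\infty$. If a Banach space $Y$ is uniformly convex, then so is $\ell_q(Y)$. If $Y$ is 2-uniformly smooth, then so is $\ell_q(Y)$.*

**Lemma 3** (cf. [10]). *Let $C$ be a closed convex subset of a smooth Banach space $E$ and let $A:C\to E$ be continuous and accretive. Then*
$$S(C,A)=\{x\in C:\langle Ac,J(c-x)\rangle\ge0,\ \forall c\in C\}.\tag{3}$$
*In particular, $S(C,A)$ is closed.*

**Proof.** Accretivity gives the inclusion "$\subset$". Let $x$ belong to the right-hand side and let $c\in C$. Testing with $c_t=x+t(c-x)$, $0<t\le1$, gives $\langle Ac_t,J(c-x)\rangle\ge0$. Now let $t\to0$. □

## 3. Main results

Our examples rest on the following notion. Let $X$ be a closed subspace of a smooth Banach space $E$ and let $a,w\in E$. We call $(X,a,w)$ *admissible* if, for some $R>0$,
$$\varphi_a|_X=0,\qquad \varphi_a(w)<0,\qquad \varphi_a(y+w)>0\ \text{ for all }y\in X\text{ with }\|y\|\ge R.\tag{4}$$

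**Lemma 4.** *Let $(X,a,w)$ be admissible. Let $S\subset X$ be a maximum set, given by $K$ and a 1-Lipschitz convex function $f$ with $\max_Kf=0$. Put $h=-f/R$ and*
$$C=\{y+sw:\ y\in K,\ 0\le s\le h(y)\}.$$
*Then $C$ is closed and convex, and $S(C,a)=S$. Moreover, for $x\in S$ and $c=y+sw\in C$,*
$$\varphi_a(c-x)=0\ \text{ if }s=0,\qquad \varphi_a(c-x)>0\ \text{ if }s>0.\tag{5}$$

**Proof.** By (4), $w\notin X$. Since $h$ is continuous and concave, $C$ is closed and convex. The first part of (5) follows from $\varphi_a|_X=0$. If $s>0$, then $Rs\le f(x)-f(y)\le\|y-x\|$, and so
$$\varphi_a(c-x)=s\,\varphi_a\Big(\frac{y-x}{s}+w\Big)>0 .$$
This proves (5), and hence $S\subset S(C,a)$.

A point $c=y+sw\in C$ with $s>0$ is not a solution, because $\varphi_a(x-c)<0$ for any $x\in S$. A point $y\in K\setminus S$ is not a solution either, because $y+h(y)w\in C$ and $\varphi_a(h(y)w)<0$. □

**Example 1.** In $\ell_4^3$ let $v=(1,-1,0)$, $w=(1,1,1)$ and $a=(1,1,-3)$. Then
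$$\langle a,J_4(tv+sw)\rangle=(s+t)^3+(s-t)^3-3s^3=s(6t^2-s^2).\tag{6}$$
Thus $(\mathbb Rv,a,w)$ is admissible with $R=\|v\|$. For the triangle $C$ with vertices $v,-v,w$ we get $S(C,a)=\{v,-v\}$.

The next lemma shows that this example has nothing to do with the particular norm.

**Lemma 5.** *Let $E$ be a smooth Banach space of dimension at least three which is not a Hilbert space. Then there is an admissible triple $(\mathbb Rv,a,w)$ with $v\ne0$.*

**Proof.** The parallelogram law fails in some three-dimensional subspace of $E$, and the duality mapping of a subspace is obtained by restriction. So we may assume that $\dim E=3$. We identify $E$ and $E^*$ with $\mathbb R^3$ and write $|\cdot|$ for the Euclidean norm.

By Lemma 1, some two-dimensional subspace $\Pi$ is not the range of a projection of norm one. We claim that $J(\Pi)$ spans $E^*$. Otherwise there is $b\neq0$ with $\langle b,Jx\rangle=0$ for all $x\in\Pi$. Then $b\notin\Pi$ and
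$$\|x\|^2=\langle x+tb,Jx\rangle\le\|x+tb\|\,\|x\|,\quad x\in\Pi,\ t\in\mathbb R,$$
so the projection onto $\Pi$ along $b$ has norm one, a contradiction.

Choose $x_1,x_2,x_3\in\Pi$ such that $Jx_1,Jx_2,Jx_3$ are linearly independent. After multiplying the $x_i$ by nonzero scalars, we may assume that they lie on one affine line, say $x_i=u_0+t_ie$ with $t_i\in[0,1]$. By continuity, there is an open ball $U$ about $u_0$ such that the three vectors $J(u+t_ie)$ are linearly independent for every $u\in U$. In particular, each $u\in U$ is linearly independent of $e$.

Next, we show that the curve $t\mapsto J(u+te)$, $0\le t\le1$, is rectifiable for some $u\in U$. Let $F_k$ be standard mollifications of the convex $C^1$ function $\frac12\|\cdot\|^2$. Then $\nabla F_k\to J$ uniformly on bounded sets. Each Hessian $D^2F_k$ is positive semidefinite, so $|D^2F_k\,e|\le|e|\,\Delta F_k$. If $B$ is a Euclidean ball containing $U+[0,1]e$, then
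$$\int_U\int_0^1|D^2F_k(u+te)\,e|\,dt\,du\le|e|\int_B\Delta F_k=|e|\int_{\partial B}\frac{\partial F_k}{\partial n},$$
and the right-hand side is bounded in $k$. The inner integral on the left is the length of the curve $t\mapsto\nabla F_k(u+te)$. By Fatou's lemma, these lengths have a finite lower limit for some $u\in U$. Length is lower semicontinuous under pointwise convergence, so this $u$ has the required property.

It follows that $\gamma(t)=J(u+te)/|J(u+te)|$ is a continuous curve of finite length $L>0$. Write $\gamma=\Gamma\circ\sigma$, where $\sigma:[0,1]\to[0,L]$ is the continuous nondecreasing arc length function and $|\Gamma'|=1$ almost everywhere. Only countably many values are taken by $\sigma$ more than once. Hence there is $s_0\in(0,L)$ such that $\tau=\Gamma'(s_0)$ exists, $\tau\ne0$, and $\sigma^{-1}(s_0)$ is a single point $t_0\in(0,1)$.

Since $|\Gamma|=1$, the vectors $\gamma(t_0)$ and $\tau$ are orthogonal. For some $i\in\{1,2,3\}$, the vector $\gamma(t_i)$ lies outside their span. Put $\delta=t_i-t_0\ne0$ and choose $a\in E$ with
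$$\langle a,\gamma(t_0)\rangle=0,\qquad\langle a,\tau\rangle=\delta,\qquad\langle a,\gamma(t_i)\rangle=-1.$$
Let $v=u+t_0e$ and $w=u+t_ie=v+\delta e$. Then $\varphi_a(v)=0$ and $\varphi_a(w)<0$. As $t\to t_0$,
$$\langle a,\gamma(t)\rangle=(\sigma(t)-s_0)(\delta+o(1)),$$
and $\sigma(t)-s_0$ has the sign of $t-t_0$. Therefore $\varphi_a(v+\varepsilon\delta e)$ has the sign of $\varepsilon$ for all small $\varepsilon\neq0$. Taking $\varepsilon=1/(1+\lambda)$, we obtain
$$\varphi_a(\lambda v+w)=\varepsilon^{-1}\varphi_a(v+\varepsilon\delta e)>0$$
whenever $|\lambda|$ is large enough. This proves (4). □

We can now say exactly where the Hilbert space picture persists.

**Theorem 1.** *For a smooth Banach space $E$ the following are equivalent:*

*(i) $S(C,A)$ is convex for every closed convex $C\subset E$ and every continuous accretive $A:C\to E$;*

*(ii) for all such $C$ and $A$, the set $S(C,A)$ has at most one element of minimum norm;*

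*(iii) $E$ is a Hilbert space, or $E$ is two-dimensional and strictly convex.*

*If $\dim E\ge3$ and $E$ is not a Hilbert space, then there are a triangle $C$ and vectors $a$ and $v\ne0$ such that $S(C,a)=\{v,-v\}$.*

**Proof.** Assume (iii). We claim that $\{z:\varphi_a(z)\ge0\}$ is convex for every $a$. This is clear in a Hilbert space. In a smooth strictly convex plane, $J$ is a homogeneous bijection, so for $a\ne0$ the zeros of $\varphi_a$ form a line. Since $\varphi_a$ is continuous and odd, the set in question is a half-plane. Now (i) follows from (3), and (ii) follows from (i) and strict convexity.

If $\dim E\ge3$ and $E$ is not a Hilbert space, take the triple given by Lemma 5. Apply Lemma 4 with $K=[-v,v]$ and $f(y)=\|y\|-\|v\|$. This proves the last assertion, and shows that (i) and (ii) both fail.

It remains to consider a plane which is not strictly convex. Let $[u,v]$ be a maximal nondegenerate segment in its unit sphere. Then (ii) fails for $C=[u,v]$ and $A=0$. Put $a=v-u$. We have $\varphi_a(z)=0$ exactly when $Jz$ is a multiple of $Ju=Jv$, that is, when $z=su+tv$ with $st\ge0$. Since $\varphi_a(a)>0$, continuity and oddness show that $\varphi_a(su+tv)<0$ exactly when $t<0<s$. For the triangle $C$ with vertices $0,-u,v$, it follows that $S(C,a)=[0,-u]\cup[0,v]$. Hence (i) fails. □

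**Remark 1.** The two solutions are not caused by the flatness of the triangle. Indeed, we always have $S(C+[0,1]a,\,a)=S(C,a)$, because $\varphi_a(z+ta)$ is nondecreasing in $t$, and $\varphi_a(-ta)<0$ for $t>0$ and $a\ne0$. So the triangle in Example 1 may be replaced by a solid prism.

Although convexity is lost, inverse strong accretivity still restricts the solution set.

**Theorem 2.** *Let $C$ be a closed convex subset of a smooth Banach space $E$ and let $A:C\to E$ be inverse strongly accretive. Suppose that $S=S(C,A)$ is nonempty and separable, and let $K$ be its closed convex hull. Then there is a 1-Lipschitz convex function $f:E\to\mathbb R$ with $f=0$ on $S$ and $f<0$ on $K\setminus S$. In particular, $S$ is a maximum set.*

**Proof.** For $x,y\in S$, (2) gives $\langle Ax-Ay,J(x-y)\rangle\le0$. Hence $A$ has a constant value $a$ on $S$.

The closed set $A^{-1}(a)$ is convex. Indeed, let $Ax=Ay=a$ and $z=(1-t)x+ty$ with $0<t<1$. Comparing $z$ with $x$ and with $y$, we see that both numbers
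$$t\langle Az-a,J(y-x)\rangle,\qquad-(1-t)\langle Az-a,J(y-x)\rangle$$
are at least $\alpha\|Az-a\|^2$. This forces $Az=a$. Consequently $A=a$ on $K$.

If $K=S$, take $f=0$. Otherwise let $m\in K\setminus S$. Since $Am=a$, there is $c\in C$ with $\varphi_a(c-m)<0$. Choose an open ball $U_m$ with centre $m$ and radius $r$ such that $\varphi_a(c-u)<0$ for all $u\in U_m$. The set
$$V=\{(1-t)k+tu:\ k\in K,\ u\in U_m,\ 0<t\le1\}$$
is open and convex. It contains $U_m$, and its closure contains $K$.

We claim that $V\cap S=\emptyset$. Suppose that $x=(1-t)k+tu\in V\cap S$. Then $c'=(1-t)k+tc\in C$ and
$$\langle Ax,J(c'-x)\rangle=t\,\varphi_a(c-u)<0,$$
which is impossible.

Let $\mu$ be the Minkowski functional of $V-m$ and put $f_m(x)=r(\mu(x-m)-1)$. Since $\mu$ is sublinear and $\mu\le\|\cdot\|/r$, the function $f_m$ is convex and 1-Lipschitz. The properties of $V$ give
$$f_m\le0\ \text{ on }K,\qquad f_m=0\ \text{ on }S,\qquad f_m<0\ \text{ on }U_m.$$
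As $K$ is separable, a sequence of balls $U_{m_1},U_{m_2},\dots$ covers $K\setminus S$. The series $f=\sum_{n\ge1}2^{-n}f_{m_n}$ converges everywhere, because the $f_{m_n}$ are 1-Lipschitz and have a common zero. Its sum has the required properties. □

We now prove that there is no other restriction, and that for accretive operators even this one disappears. By a *Gaussian subspace* of $L_p[0,1]$ we mean the closed linear span of a sequence of independent standard Gaussian variables. It is isometric to $\ell_2$, and all its unit vectors have the same centred Gaussian distribution.

**Theorem 3.** *Let $X\ne\{0\}$ be a smooth Banach space. Then $X$ is a subspace of codimension two of a smooth Banach space $E$ with the following properties:*

*(a) there is $a\in E$ such that every maximum set in $X$ equals $S(C,a)$ for some closed convex $C\subset E$;*

*(b) there is a closed convex $C\subset E$ such that every nonempty closed subset of $X$ equals $S(C,A)$ for some Lipschitz accretive $A:C\to E$.*

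*The space $E$ is uniformly convex if $X$ is, and 2-uniformly smooth if $X$ is.*

*Moreover, (a) and (b) hold for $E=L_p[0,1]$, $1<p<\infty$, $p\ne2$, and a suitable Gaussian subspace $X$.*

**Proof.** We treat both cases together. In each of them $E$ will contain $X\oplus\mathbb R^2$. Put $w=(1,2)\in\mathbb R^2$. We first establish, for all $b=(b_1,b_2)\in\mathbb R^2$, the formulas
$$\varphi_b(y+sw)=\kappa(y,s)\,\big[b_1G(t)+b_2G(2t)\big],\qquad y\in X\setminus\{0\},\ t=s/\|y\|,\tag{7}$$
$$\varphi_b(w)=\kappa_0\,(b_1+2^{p-1}b_2).\tag{8}$$
Here $p\neq2$, the factors $\kappa(y,s)$ and $\kappa_0$ are positive and independent of $b$, and $G$ is an odd, strictly increasing $C^\infty$ function with $G'(0)>0$.

For a general $X$, let $E=X\oplus\mathbb R^2$ with the norm given by
$$\|y+\xi\|^4=\tfrac12(\|y\|^2+\xi_1^2)^2+\tfrac12(\|y\|^2+\xi_2^2)^2 .$$
This norm is smooth and extends that of $X$. The space $E$ embeds isometrically in $\ell_4(\ell_2(X))$, so Lemma 2 gives the assertions on uniform convexity and 2-uniform smoothness. Differentiating the norm, we get
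$$\langle b,J_4(y+\xi)\rangle=\tfrac12\sum_{i=1}^2b_i(\|y\|^2+\xi_i^2)\xi_i .$$
Hence (7) and (8) hold with $p=4$ and $G(t)=t+t^3$.

In the second case, identify $L_p[0,1]$ with $L_p([0,1]\times\{1,2\})$, where both points have mass $\frac12$. Let $X$ be a Gaussian subspace consisting of functions of the first variable, and let $\mathbb R^2$ be the space of functions of the second variable. Let $g$ be a unit vector of $X$, and put
$$j(t)=|t|^{p-1}\operatorname{sgn}t,\qquad G(t)=\mathbb E\,j(g+t).$$
Since $J_pz=j(z)$ pointwise, (7) and (8) follow from Fubini's theorem. The function $G$ is the convolution of $j$ with a centred Gaussian density. It is therefore odd, strictly increasing and $C^\infty$, and $G'(0)=\mathbb E|g|^p/\mathbb Eg^2>0$.

Since $2^{p-1}\neq2$, we can choose $a,b\in\mathbb R^2$ such that
$$a_1+2a_2=1,\qquad b_1+2b_2=0,\qquad a_1+2^{p-1}a_2=b_1+2^{p-1}b_2=-1.$$
By (8), $\varphi_a(w)<0$ and $\varphi_b(w)<0$. By (7), $\varphi_a=0$ on $X$. Furthermore,
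$$a_1G(t)+a_2G(2t)=G'(0)t+O(t^3),$$
which is positive for small $t>0$. Thus $(X,a,w)$ is admissible, and (a) follows from Lemma 4.

Next, we prove (b). There is $N>0$ such that
$$|b_1G(t)+b_2G(2t)|\le N\,t\,[G(t)+2G(2t)],\quad\forall t\in\mathbb R.$$
Indeed, the left-hand side is $O(|t|^3)$ near $0$, while $t[G(t)+2G(2t)]$ is positive for $t\ne0$ and is asymptotic to $5G'(0)t^2$ at $0$. This settles $|t|\le1$. For $|t|\ge1$, any $N\ge\max(|b_1|,|b_2|)$ suffices. Applying (7) to $b$ and to $w$, we obtain
$$\|y\|\,|\varphi_b(y+sw)|\le N s\,\varphi_w(y+sw),\qquad s\,\varphi_w(y+sw)>0\ \text{ if }s\neq0.\tag{9}$$
Both statements are also true for $y=0$.

Let $C=\{y+sw:y\in X,\ s\ge0\}$. Given a nonempty closed $S\subset X$, put $d(y)=\operatorname{dist}(y,S)$ and
$$A(y+sw)=d(y)\,b+(N+1)\,s\,w .$$
This operator is Lipschitz continuous. For $z=y+sw$ and $z'=y'+s'w$ in $C$, the inequality $|d(y)-d(y')|\le\|y-y'\|$ and (9) give
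$$\langle Az-Az',J(z-z')\rangle\ge(s-s')\,\varphi_w(z-z')\ge0,\tag{10}$$
where the last inequality is strict if $s\ne s'$. So $A$ is accretive.

Since $A=0$ on $S$, we have $S\subset S(C,A)$. Conversely, let $z=y+sw$ be a solution and take $z'\in S$. By (2), the left-hand side of (10) is nonpositive, so $s=0$. Testing (2) with $z+w\in C$ now gives $d(y)\varphi_b(w)\ge0$. Hence $d(y)=0$ and $z\in S$. □

Combining Lemma 3 with Theorems 2 and 3, we obtain the following characterization.

**Corollary 1.** *Let $S$ be a nonempty subset of a separable, uniformly convex and 2-uniformly smooth Banach space $X$. Consider the problems (2) in all uniformly convex and 2-uniformly smooth spaces containing $X$ as a subspace.*

*(i) $S$ is the solution set of such a problem with an inverse strongly accretive operator if and only if $S$ is a maximum set.*

*(ii) $S$ is the solution set of such a problem with a continuous accretive operator if and only if $S$ is closed.*

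*For subsets of the Gaussian subspace in Theorem 3, both equivalences hold for problems posed in $L_p[0,1]$ itself, $1<p<\infty$, $p\ne2$.*

## 4. Applications

In this section, we return to minimum norm solutions. We denote by $M(C,A)$ the set of elements of least norm in $S(C,A)$. If $E$ is separable and $A$ is continuous and accretive, both sets are closed, and hence Polish, by Lemma 3. In $L_p[0,1]$ nothing more can be said about their topology.

**Theorem 4.** *Let $1<p<\infty$, $p\neq2$. There is $a\in L_p[0,1]$ with the following properties:*

*(i) every nonempty Polish space is homeomorphic to $S(C,a)=M(C,a)$ for some bounded closed convex $C\subset L_p[0,1]$;*

*(ii) for some bounded closed convex $C$ we have $S(C,a)\ne\emptyset$ and $M(C,a)=\emptyset$.*

**Proof.** Take $X$ and $a$ from Theorem 3 and identify $X$ with $\ell_2$. Every nonempty closed subset of a sphere of $X$ is a maximum set with a ball as $K$. So it equals $S(C,a)$, where the set $C$ given by Lemma 4 is bounded.

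For (i) we use a standard embedding. Let $(P,\rho)$ be a complete separable metric space. For each $n\ge1$ choose a continuous partition of unity $(\psi_{n,k})_{k\ge1}$ on $P$ whose supports have diameter at most $1/n$. Put
$$\Psi(x)=\big(2^{-n/2}\psi_{n,k}(x)^{1/2}\big)_{n,k}\in\ell_2 .$$
The map $\Psi$ is continuous in each coordinate and $\|\Psi(x)\|=1$, so $\Psi$ is continuous. If $\rho(x,x')>1/n$, then $\|\Psi(x)-\Psi(x')\|^2\ge2^{1-n}$. Thus $\Psi$ has a uniformly continuous inverse. Since $P$ is complete, $\Psi(P)$ is a closed subset of the unit sphere. This proves (i).

For (ii), let $e_0,e_1,\dots$ be orthonormal and put $x_n=(1+1/n)e_0+(1-1/n^2)^{1/2}e_n$ for $n\ge1$. These points form a closed subset of the sphere with centre $e_0$ and radius $1$. The numbers $\|x_n\|^2=2+2/n$ have no minimum. □

Weak sequential continuity of the duality mapping, assumed in [13], restores the existence of a minimum norm solution. It does not restore uniqueness.

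**Theorem 5.** *(i) Let $E$ be a smooth uniformly convex Banach space in which $J_q$ is weakly sequentially continuous for some $q>1$. Let $C\subset E$ be closed and convex and let $A:C\to E$ be continuous and accretive with $S(C,A)\neq\emptyset$. Then $M(C,A)$ is nonempty and compact.*

*(ii) Let $2<p<\infty$, and let $E=\ell_p$ or $E=\ell_2(\ell_p^5)$. There is $\bar a\in E$ such that every nonempty compact metric space is homeomorphic to $S(C,\bar a)=M(C,\bar a)$ for some compact convex $C\subset E$.*

Both spaces in (ii) are uniformly convex and 2-uniformly smooth. The mapping $J_p$ in the first, and the normalized mapping $J$ in the second, act separately on finite-dimensional blocks and are therefore weakly sequentially continuous.

**Proof.** (i) We may replace $J$ by $J_q$ in (3), so $S(C,A)$ is weakly sequentially closed. Hence every sequence in $S(C,A)$ whose norms tend to the infimum has a subsequence converging weakly to a point of $M(C,A)$. The norms converge to the norm of the limit, so by uniform convexity the subsequence converges strongly. This gives both assertions.

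(ii) We have $E=\ell_q(Y)$, where $Y=\ell_p^5$ and $q\in\{p,2\}$. In $Y$ put
$$X=\{(\eta_1,-\eta_1,\eta_2,-\eta_2,0):\eta_1,\eta_2\in\mathbb R\},\quad w=(1,1,1,1,1),\quad a=(1,1,1,1,-5).$$
With $j(t)=|t|^{p-1}\operatorname{sgn}t$, we have for $y\in X$
$$\langle a,J_p(y+sw)\rangle=\sum_{i=1}^2\big[j(\eta_i+s)-j(\eta_i-s)\big]-5j(s).$$
This is $0$ for $s=0$, and it is $-1$ for $y=0$, $s=1$. For $s=1$ each bracket is positive and tends to infinity with $|\eta_i|$, because $p>2$. So $(X,a,w)$ is admissible. Let $D$ be the closed unit ball of $X$, let $T$ be its unit circle, and put $h(y)=(1-\|y\|)/R$. By Lemma 4, (5) holds for $x\in T$, $y\in D$ and $0\le s\le h(y)$.

Every nonempty compact metric space is homeomorphic to a closed set $P\subset T^{\mathbb N}$, since $T^{\mathbb N}$ contains a Hilbert cube. Let $K$ be the closed convex hull of $P$ in the compact product $D^{\mathbb N}$. Then
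$$K\cap T^{\mathbb N}=P.\tag{11}$$
Indeed, let $x\in T^{\mathbb N}\setminus P$. The continuous affine function $y\mapsto\sum_{n\ge1}2^{-n}\langle y_n,Jx_n\rangle$ equals $1$ at $x$. By strict convexity and compactness, its maximum over $P$ is less than $1$. Hence $x\notin K$.

For a bounded sequence $z=(z_n)$ in $Y$ put $\Lambda z=(2^{-n}z_n)\in E$. Let $\bar a=\Lambda(a,a,\dots)$ and
$$C=\{\Lambda(y_n+s_nw)_n:\ y\in K,\ 0\le s_n\le h(y_n)\text{ for all }n\}.$$
The set $C$ is compact and convex, and
$$\langle\bar a,J_q\Lambda z\rangle=\sum_{n\ge1}2^{-nq}\langle a,J_qz_n\rangle.\tag{12}$$

Let $x\in P$ and $c=\Lambda(y_n+s_nw)_n\in C$. By (5) and (12), $\langle\bar a,J_q(c-\Lambda x)\rangle\ge0$, with strict inequality if some $s_n>0$. So every point of $\Lambda P$ is a solution, and no point with some $s_n>0$ is a solution.

Finally, let $y\in K\setminus P$. By (11), $h(y_n)>0$ for some $n$. Increasing only $s_n$, from $0$ to $h(y_n)$, we obtain $c\in C$ with $\langle\bar a,J_q(c-\Lambda y)\rangle<0$. Thus $S(C,\bar a)=\Lambda P$. This set is homeomorphic to $P$, and all its points have the same norm. □

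The same construction has a computational consequence. It contrasts with the recent result [4] that fixed points of $\ell_4$-contractions can be approximated in polynomial time.

**Corollary 2.** *Given a dimension $d$, a polytope $C\subset\ell_4^d$ described by rational linear inequalities, an integer vector $\bar a$ and one point of $S(C,\bar a)$, it is NP-hard to compute a point of $M(C,\bar a)$.*

**Proof.** Take a graph with vertices $1,\dots,n$, and let $v,w,a$ be as in Example 1. In $\ell_4^{3n}$ put $\bar a=(a,\dots,a)$. Let $C$ consist of the points $(t_iv+s_iw)_{i\le n}$ such that $0\le s_i\le\min(t_i,1-t_i)$ for all $i$ and $t_i+t_k\ge1$ for every edge $\{i,k\}$.

Let $\chi$ be the indicator vector of a vertex cover and let $x=(\chi_iv)_{i\le n}$. For $c\in C$ we have $s_i\le|t_i-\chi_i|$, so (6) gives
$$\langle\bar a,J_4(c-x)\rangle\ge5\sum_is_i^3 .$$
Hence $x$ is a solution, and no point with some $s_i>0$ is a solution. If all $s_i=0$ and $0<t_k<1$ for some $k$, then increasing $s_k$ and using (6) shows that the point is not a solution.

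The solutions therefore correspond exactly to the vertex covers, and $(v,\dots,v)$ is always one of them. Since $\|x\|^4=2\sum_i\chi_i$, a minimum norm solution yields a minimum vertex cover. Finding one is NP-hard [9]. □

**Remark 2.** The nonconvex examples above do not conflict with the convergence theorems in [1, 2, 13], which use the retraction $Q$. They show that, without $Q$, the hypotheses made there on $E$ and $A$ do not even imply that $S(C,A)$ is connected.

**Remark 3.** When $Q$ exists, the minimum norm solution in the setting of [13] is unique. Contrary to what is stated there, it need not equal $Q'(0)$, where $Q'$ is the sunny nonexpansive retraction onto $S(C,A)$. In $\ell_4^2$ take $A=0$, $v=(1,2)$, $x=(8,-1)$ and $C=x+\mathbb Rv$. Since $\langle x,Jv\rangle=0$, we have $Q'z=x+\|v\|^{-2}\langle z,Jv\rangle v$. So $Q'(0)=x$, while $(7,-3)\in C$ has smaller norm.
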